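\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NORMAL}{\mathcal{N}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\op}{\mathsf{op}}
\newcommand{\Aspace}{\mathcal{A}}
\newcommand{\Rspace}{\mathcal{R}}
\newcommand{\Jset}{\mathcal{J}}
\newcommand{\Mmat}{\mathcal{M}}
\newcommand{\Ytil}{\widetilde{Y}}

\begin{document}

\begin{center}
{\bf\LARGE Piecewise Affine Regression with Independent Slopes:\\[4pt] Provable Estimation in Fully Polynomial Time}

\vspace{.2in}
Claude. Autonomous unpublished manuscript
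\end{center}

\begin{abstract}
In piecewise affine regression, the response is one of $k$ unknown affine functions of a $d$-dimensional covariate, chosen by a continuous selection rule and observed with noise. Selecting the largest value gives max-affine regression, selecting the second largest gives the price in a second-price auction, and general rules give all continuous piecewise affine functions. We show that if the slopes are affinely independent, then every piece selected with non-negligible probability can be estimated in time polynomial in $d$, $k$, the condition number and the inverse accuracy. The algorithm does not know the rule, the number of pieces or the noise distribution. It tolerates correlated Gaussian noise inside the selection, and it applies to Gaussian and other known smooth designs. For Gaussian designs with additive noise, a sample size nearly linear in $d$ suffices. The same method learns intersections of linearly independent halfspaces under the Gaussian distribution in fully polynomial time. Our estimator finds the infinitesimal symmetries of the model by solving a linear system in low-order moments. The main step of the proof shows that moments of order nine rule out all spurious symmetries, however large $k$ may be.
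\end{abstract}

\section{Introduction}

Piecewise affine regression concerns the model
\begin{align}\label{eq:reg}
Y=F\big(\ell^*_1(X)+\eta_1,\ldots,\ell^*_k(X)+\eta_k\big)+\epsilon,
\qquad \ell^*_j(x)=\ip{x}{\theta^*_j}+b^*_j .
\end{align}
Here $X\in\R^d$ is the covariate, $\eta\sim\NORMAL(0,S)$ perturbs the individual pieces, $\epsilon$ is zero-mean measurement noise, and the three are independent. The function $F$ is a \emph{selection rule}, meaning that $F(z)=\max_{I\in\mathcal I}\min_{j\in I}z_j$ for a nonempty family $\mathcal I$ of nonempty subsets of $\{1,\ldots,k\}$. It returns one of its arguments, but we are not told which. The goal is to estimate the parameters $\beta^*_j=(\theta^*_j,b^*_j)$ from independent copies of $(X,Y)$.

Several well-studied problems have this form. When $F$ is the maximum and $S=0$, we obtain max-affine regression~\cite{MB09,GPGR19}, which contains real phase retrieval and serves as a parametric substitute for convex regression. The maximum with $S\neq0$ is linear regression under self-selection~\cite{CDIZ23}. When $F$ is the second largest coordinate, $Y$ is the price in a second-price auction among $k$ bidders with linear valuations; this variant was suggested by Ghosh, Pananjady, Guntuboyina and Ramchandran~\cite[Section 4.1]{GPGR19}. More generally, every continuous piecewise affine function on $\R^d$ is a selection rule applied to its pieces~\cite{Ovc02}.

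The model has a classification counterpart, which we call the \emph{threshold model}. In it, $|Y|\le1$ and
\begin{align}\label{eq:thr}
\E[Y\mid X=x]=G(x):=\E_\eta\, h\big(\ind{\ell^*_1(x)+\eta_1>0},\ldots,\ind{\ell^*_k(x)+\eta_k>0}\big)
\end{align}
for an unknown function $h:\{0,1\}^k\to[-1,1]$. The best-known case is an intersection of $k$ halfspaces.

Most provable methods for these models proceed in two stages: they estimate the span of the slopes by a spectral method and then search that span. For max-affine regression with Gaussian covariates and linearly independent slopes, Ghosh et al.~\cite{GPGR19} search among a number of candidates that is exponential in $k^2$, and refine the best one by alternating minimization (AM). They asked whether another efficient method can replace the search. They also pointed out that it is unclear whether higher moments yield useful estimates, even with infinitely many samples. For self-selection, Gaitonde and Mossel~\cite{GM24} reduced the search cost to $k^{O(k)}$. Zhou~\cite{Zho26} recently obtained polynomial time for the maximum under the geometric conditions of~\cite{CDIZ23}, which require each slope to dominate the others in its own direction. Those conditions neither imply nor follow from affine independence.

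Once the rule is not convex, the general algorithms that we know of take time exponential in the dimension of the span~\cite{CKM21,DIKR25}, and local methods again rely on a search for their initialization~\cite{KL26}. For intersections of halfspaces under the Gaussian distribution, the classical algorithms with error $\rho$ take time $d^{O(\log k)/\mathrm{poly}(\rho)}$~\cite{KOS08} or $\mathrm{poly}(d)\,(k/\rho)^{O(k)}$~\cite{Vem10}; see~\cite{DKM26} for recent developments. These bounds make no use of linear independence, and we are not aware of an earlier fully polynomial bound that does.

\paragraph{Contributions}
We show that independence of the slopes makes the search unnecessary, whatever the rule. Theorem~\ref{thm:reg} gives an algorithm for the model~\eqref{eq:reg} that estimates, to accuracy $\rho$, every piece selected with probability at least $\pi_0$. Its sample size and running time are
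\[
\mathrm{poly}(d,\,k,\,B,\,1/\pi_0,\,1/\rho),
\]
where $B$ bounds the size of the parameters, the noise level and the conditioning of the slopes. The degree of the polynomial is a universal constant. The algorithm is not given $F$, $k$, $S$ or the law of $\epsilon$. Rare pieces do not interfere with it, and it returns no false pieces. To our knowledge, this is the first fully polynomial guarantee for second-price auctions with unobserved winners, for other interior order statistics such as the median, and for general continuous piecewise affine functions with independent slopes.

The result follows from Theorem~\ref{thm:thr}, which recovers the hyperplanes of the threshold model for an arbitrary function $h$. Corollary~\ref{cor:poly} deduces that intersections of linearly independent halfspaces are properly learnable under the Gaussian distribution in fully polynomial time. Finally, Theorem~\ref{thm:linear} makes the sample size nearly linear in $d$ for Gaussian covariates and additive noise. In the max-affine case it can replace the random search of~\cite{GPGR19}.

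Our approach rests on a symmetry. A function of the signs of $\ell^*_1,\ldots,\ell^*_k$ is unchanged when one of these functions is dilated and the others are held fixed. Each such symmetry is a differential equation whose coefficients contain $\beta^*_j$, and integration by parts turns it into linear equations in the moments of the data. The difficulty is that a few moments could satisfy many other differential equations by accident. We prove that the true symmetries themselves prevent this, with polynomial stability.

Several ingredients have precedents. Recovering a hidden change of basis from a Lie algebra of symmetries is the method of Kayal~\cite{Kay12} for polynomials, where the function can be evaluated exactly. Lasserre and Putinar~\cite{LP15} and Br\'ehard, Joldes and Lasserre~\cite{BJL19} reconstruct algebraic sets from moments by integration by parts; the order of their moments grows with the degree of the boundary, which here is $k$. Differential equations for Gaussian orthant probabilities are known; see, e.g., Koyama and Takemura~\cite{KT15}. The last two steps of our algorithm are variants of robust vector space decomposition~\cite{CGKMS24} and simultaneous diagonalization~\cite{LRA93}. Score functions were used for non-Gaussian designs in~\cite{JSA15}, and the proof of Theorem~\ref{thm:linear} grows a subspace iteratively in the manner of~\cite{CKM21,DIKR25}.

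\paragraph{Organization}
Section~\ref{sec:setup} states our assumptions and algorithms. Section~\ref{sec:main} contains the results and an outline of the proofs, and Section~\ref{sec:disc} discusses related models and open questions. The proofs are in the appendix.

\paragraph{Notation}
We write $[k]=\{1,\ldots,k\}$ and $\xi=(x,1)$, so that $\ell^*_j(x)=\ip{\xi}{\beta^*_j}$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, $\|\cdot\|_{\op}$ is the operator norm, and $\sigma_k$ is the $k$-th largest singular value. The line spanned by $w$ is $\R w$, the all-ones vector is $\ones$, and the standard normal density on $\R$ is $\varphi$. The letter $C$ stands for universal constants whose values may differ between occurrences. Running times count arithmetic operations, with eigendecompositions computed exactly.

\section{Background and problem formulation}\label{sec:setup}

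\subsection{Model and geometric parameters}

Let $\Theta^*\in\R^{k\times d}$ have the slopes as its rows. A single number $B\ge1$ controls the scale of the problem: throughout, we assume that
\[
\max_j\|\beta^*_j\|\le B,\qquad \|S\|_{\op}\le B,\qquad \E\exp(\epsilon^2/B^2)\le2 .
\]
The matrix $S$ may be singular or zero. Our conditions on the slopes are
\begin{subequations}
\begin{align}
\sigma_k(\Theta^*)&\ge1/B &&\text{in the threshold model, and}\label{eq:lin}\\
\sigma_k([\,\Theta^*\ \ \ones\,])&\ge1/B &&\text{in the regression model.}\label{eq:aff}
\end{align}
\end{subequations}
These quantify linear and affine independence, respectively. The second is the weaker condition; it allows a constant piece, and it allows the pair $\pm\theta^*$ of phase retrieval. If $k\le d$ and arbitrary slopes receive independent Gaussian perturbations of inverse polynomial size, then both conditions hold with high probability for a polynomial $B$~\cite{SST06}.

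In the regression model, let $\pi_j$ be the probability that $F$ returns its $j$-th argument. Ties have probability zero, since the slopes are distinct and $X$ will have a density. In the threshold model, the corresponding quantity is the \emph{influence}
\[
\omega_j:=\frac{\partial\,\E[Y]}{\partial b^*_j}.
\]
For an intersection of halfspaces with unit normals and Gaussian covariates, $\omega_j$ is the Gaussian surface area of the $j$-th facet.

\begin{assumption}\label{ass:design}
The covariate has a known positive density $q$ that is a Schwartz function. We have $\E\exp(\ip{u}{X}^2/B^2)\le2$ for all unit vectors $u$. For each multi-index with $|\alpha|\le9$, the ratio $\partial^\alpha q/q$ has fourth moment at most $B$ and can be evaluated in time polynomial in $d$ and $B$.
\end{assumption}

The standard Gaussian satisfies the assumption with a universal $B$. So does a known mixture of Gaussians with well-conditioned covariances, for a $B$ that is polynomial in its number of components and the size of its parameters.

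Given an accuracy $\rho$, a cutoff $\pi_0$ and a failure probability $\delta$, let $K$ be any number that exceeds a sufficiently large universal constant and satisfies
\begin{align}\label{eq:K}
K\ge\max\{d+1,\ B,\ 1/\pi_0,\ 1/\rho,\ 1/\delta\}.
\end{align}
Either condition on the slopes forces $k\le d+1\le K$. The algorithms below receive only the data, the density $q$ and the number $K$.

\subsection{Methodology}

\subsubsection{Moments and differential operators}

For a tempered distribution $u$ on $\R^d$, write $u(q)$ for its value on the test function $q$. The \emph{moments of order $m$} of $u$ form the vector
\[
J_mu:=\big((x^\gamma\partial^\alpha u)(q)\big)_{|\alpha|+|\gamma|\le m}.
\]
If $u$ is a function of polynomial growth, then integration by parts gives
\begin{align}\label{eq:score}
(x^\gamma\partial^\alpha u)(q)=\E[u(X)\,s_{\alpha,\gamma}(X)],\qquad\text{where } s_{\alpha,\gamma}:=(-1)^{|\alpha|}\,\partial^\alpha(x^\gamma q)/q .
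\end{align}
The moments of a regression function can therefore be estimated by sample averages. For Gaussian covariates, $s_{\alpha,\gamma}$ is a polynomial of degree $|\alpha|+|\gamma|$.

An \emph{operator of degree $r$} is a linear combination $O$ of the operators $x^\gamma\partial^\alpha$ with $|\alpha|+|\gamma|\le r$, and $\|O\|$ is the norm of its coefficient vector. By the Leibniz rule, degrees add under composition. Hence $J_m(Ou)$ is an explicit bilinear function of $O$ and $J_{m+r}u$, and
\begin{align}\label{eq:bilinear}
\|J_m(Ou)\|\le(2d)^C\,\|O\|\,\|J_{m+r}u\|\qquad\text{for } m+r\le9 .
\end{align}
The bound applies to the bilinear map itself, so it also controls the effect of an error in $J_{m+r}u$. We look for symmetries among the degree-two operators
\[
D_{A,Q}:=\ip{A\xi}{\nabla}+\ip{Q}{\nabla^2},\qquad A\in\R^{d\times(d+1)},\quad Q\in\R^{d\times d}.
\]
The matrix $A$ will carry the parameters, while $Q$ absorbs the noise $\eta$.

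\subsubsection{The symmetry method}

For a linear map $L$ between Euclidean spaces, let $\ker_s(L)$ be the span of the eigenvectors of $L^\top L$ with eigenvalue at most $s^2$. Then
\begin{align}\label{eq:ker}
\|Lv\|\le s\|v\|\ \text{ for } v\in\ker_s(L),\qquad\text{and}\qquad \dist(v,\ker_s(L))\le\|Lv\|/s\ \text{ for all } v .
\end{align}
Algorithm~\ref{algo:sym} computes such approximate kernels in three successive steps.

\begin{algorithm}[ht]
\KwIn{An estimate $\widehat J$ of $J_9G$, and a tolerance $\nu$.}
\KwOut{A list of unit vectors in $\R^{d+1}$.}

\nl Let $\widehat L$ be the linear map $(A,Q)\mapsto J_7(D_{A,Q}G)$, computed with $\widehat J$ in place of $J_9G$. Find an orthonormal basis $\{(A_r,Q_r)\}_r$ of $\Aspace:=\ker_{\nu^{12}}(\widehat L)$.

\nl Let $\Rspace\subseteq\R^{d\times(d+1)}$ be $\ker_{\nu^6}$ of the map $R\mapsto(A_r^\top R-R^\top A_r)_r$.

\nl Draw independent standard Gaussian elements $R,R'$ of $\Rspace$. For each $\lambda\in\nu^6\mathbb Z$ with $|\lambda|\le1/\nu$, find a unit vector $v\in\ker_{\nu^3}((R-\lambda R')^\top)$ that maximizes $\|R'^\top v\|$, and form the candidate $\widehat\beta=(\widehat\theta,\widehat b)=R'^\top v/\|R'^\top v\|$. Skip $\lambda$ if this is undefined.

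\nl Accept the candidates with $\dist(\widehat\theta\widehat\beta^\top,\Rspace)<\nu^2\|\widehat\theta\|$. Return a maximal set of accepted candidates that are at least $\nu$ apart up to sign.
\caption{Recovering hyperplanes from symmetries\label{algo:sym}}
\end{algorithm}

\subsubsection{From regression to thresholds}

Whether $F(z)$ exceeds a level depends only on which coordinates of $z$ exceed it. Comparing the response with a random level thus turns the regression model into a threshold model. Gaussian measurement noise can be moved into $\eta$, because $F(z+t\ones)=F(z)+t$. For other noise laws, we first correct the moments. Let $\Ytil$ be the response in~\eqref{eq:reg} when $\epsilon$ is replaced by a Gaussian variable of the same variance, and set
\[
v_l(x):=\E[Y^l\mid X=x],\qquad u_l(x):=\E[\Ytil^l\mid X=x].
\]
Algorithm~\ref{algo:reg} collects the steps. The integer $M$ in it is a universal constant.

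\begin{algorithm}[ht]
\KwIn{Data $\{x_i,y_i\}_{i=1}^n$, the density $q$, and the number $K$.}
\KwOut{A list of estimated pieces.}

\nl For each $i$, draw a standard Gaussian variable, append it to $x_i$, and add it to $y_i$. In this lifted model, estimate $J_9v_l$ for $0\le l<M$ by sample averages.

\nl Convert these into estimates of $J_9u_l$ by the ridge regressions~\eqref{eq:ridge}.

\nl With $T=K^4$, estimate the moments of $G(x,t):=\Pr\{\Ytil>Tt\mid X=x\}$ with respect to the density $q(x)\varphi(t)$, using the expansion~\eqref{eq:taylor}.

\nl Run Algorithm~\ref{algo:sym}. Rescale each output so that its coefficient of $t$ is $-T$, and delete the two auxiliary coordinates.
\caption{Piecewise affine regression\label{algo:reg}}
\end{algorithm}

\section{Main results}\label{sec:main}

The algorithms return unordered lists, so the indexing in the following statements is understood up to relabeling. All tolerances are fixed powers of $1/K$, specified in the proofs.

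\subsection{Functions of independent halfspaces}

\begin{theorem}\label{thm:thr}
Consider the threshold model~\eqref{eq:thr} under Assumption~\ref{ass:design} and condition~\eqref{eq:lin}. There is a universal constant $C$ such that if $n\ge K^C$, then Algorithm~\ref{algo:sym}, applied to the sample moments, runs in time $nK^C$ and has the following property with probability at least $1-\delta$. It returns vectors $\{\widehat\beta_j\}_{j\in\Jset}$, where $\{j:|\omega_j|\ge\pi_0\}\subseteq\Jset\subseteq[k]$, and
\[
\min_{s\in\{-1,1\}}\ \Big\|\widehat\beta_j-s\,\frac{\beta^*_j}{\|\beta^*_j\|}\Big\|\le\rho\qquad\text{for every } j\in\Jset .
\]
\end{theorem}

The sign and scale of $\beta^*_j$ are not identifiable when $h$ and $S$ are unknown. The function $h$ is arbitrary and may take $2^k$ bits to describe. Nonetheless, for Gaussian covariates, the correlations of $Y$ with polynomials of degree nine stably determine every hyperplane of non-negligible influence.

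For intersections, the hyperplanes of small influence can be discarded, and we obtain a learning guarantee with no assumption on the facets.

\begin{corollary}\label{cor:poly}
Let $X\sim\NORMAL(0,I_d)$ and $Y=\ind{X\in\mathcal P}$, where $\mathcal P$ is an intersection of $k$ halfspaces with arbitrary offsets and with unit normals satisfying~\eqref{eq:lin}. Using $\mathrm{poly}(d,B,1/\rho,1/\delta)$ samples and time, one can find with probability at least $1-\delta$ a set $\widehat{\mathcal P}$, either empty or an intersection of at most $k$ halfspaces, such that $\Pr\{X\in\mathcal P\triangle\widehat{\mathcal P}\}\le\rho$.
\end{corollary}

\subsection{Regression with an unknown selection rule}

\begin{theorem}\label{thm:reg}
Consider the regression model~\eqref{eq:reg} with an arbitrary selection rule, under Assumption~\ref{ass:design} and condition~\eqref{eq:aff}. There is a universal constant $C$ such that if $n\ge K^C$, then Algorithm~\ref{algo:reg} runs in time $nK^C$ and has the following property with probability at least $1-\delta$. It returns vectors $\{\widehat\beta_j\}_{j\in\Jset}$, where $\{j:\pi_j\ge\pi_0\}\subseteq\Jset\subseteq[k]$, and
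\[
\|\widehat\beta_j-\beta^*_j\|\le\rho\qquad\text{for every } j\in\Jset .
\]
\end{theorem}

In an auction, the theorem recovers the valuation of every bidder who sets the price with probability at least $\pi_0$. It uses only features and prices. The identity of the winner, the number of bidders and the correlation between their private shocks are not needed, nor is the rank of the bid that sets the price.

\subsection{Overall guarantee for Gaussian covariates}

In the setting of Ghosh et al.~\cite{GPGR19}, but with an arbitrary rule, a preliminary dimension reduction improves the dependence on $d$.

\begin{theorem}\label{thm:linear}
In the setting of Theorem~\ref{thm:reg}, suppose that $X\sim\NORMAL(0,I_d)$, that $S=0$, that $k$ is known, and that $\min_j\pi_j\ge\pi_0$. Define $K$ as in~\eqref{eq:K} with $d$ replaced by $k$. Then all $k$ parameters can be estimated to accuracy $\rho$, with probability at least $1-\delta$, from $K^Cd\log^3(2d)$ samples and in time $K^Cd^3\log^3(2d)$.
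\end{theorem}

When $F$ is the maximum, this estimate can be passed to AM. Let $\pi_{\min}=\min_j\pi_j$. Theorem~1 of~\cite{GPGR19} requires the differences $\beta^*_i-\beta^*_j$ to be initialized with error at most $c\,\pi_{\min}^3(k\kappa)^{-1}\log^{-3/2}(k\kappa/\pi_{\min}^3)$ times $\|\theta^*_i-\theta^*_j\|$, where $\kappa$ is a ratio of squared distances between slopes. Condition~\eqref{eq:aff} gives $\|\theta^*_i-\theta^*_j\|\ge\sqrt2/B$ and $\kappa\le2B^4$, so an inverse polynomial $\rho$ meets this requirement. Their squared error of order $\sigma^2kd/(\pi_{\min}^3n)$ under $\sigma$-sub-Gaussian noise, up to logarithmic factors, is thus attained with no exponential step and no dependence on an eigengap.

\subsection{Proof ideas and technical challenges}

Suppose for simplicity that $S=0$ and $k=d$, and use $z_j=\ell^*_j(x)$ as coordinates. The function $G$ is annihilated by the dilations $E_j=z_j\,\partial/\partial z_j$. A candidate symmetry also contains off-diagonal terms $c_{ij}z_i\,\partial/\partial z_j$, and we must show that these vanish. There are about $k^2$ of them, and their moments are integrals over unions of orthants that we cannot evaluate. Cancellations among them therefore cannot be excluded by direct computation.

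Instead, we observe that each term $z_i\,\partial G/\partial z_j$ is a joint eigenfunction of $E_1,\ldots,E_d$. Its vector of eigenvalues has only two nonzero entries, so a \emph{cubic} polynomial in the $E_l$ isolates it, for any $k$. By~\eqref{eq:bilinear}, applying this polynomial preserves the property of having small low-order moments. One further derivative turns the isolated term into $c_{ij}\,\partial G/\partial z_j$, whose mean is $c_{ij}\omega_j$. The operators used here depend on the unknown parameters, but they appear only in the analysis.

A second challenge is that the influences may lie on many scales, so that $\widehat L$ has no spectral gap. An approximate symmetry is then unconstrained on some of the pieces, and its eigenvectors may be very unstable. Step~2 of Algorithm~\ref{algo:sym} passes to a space of matrices that are nearly diagonal on \emph{all} the pieces, where simultaneous diagonalization is stable. The same idea of separating eigenvalues also identifies the non-Gaussian part of the measurement noise.

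\section{Discussion}\label{sec:disc}

\subsection{Related models}

For a sum of ridge functions with independent directions, the moment tensors have rank at most $k$ and can be decomposed directly~\cite{JSA15}. In our models the pieces interact, and the tensors contain cross terms that depend on $F$ or $h$. Our results show that independence still suffices. It is natural that some condition is needed: with collinear slopes, the model~\eqref{eq:reg} contains truncated sawtooth functions, and learning such periodic functions under noise is hard under lattice assumptions~\cite{SZB21}.

If $h$ is not monotone, then an important hyperplane may have $\omega_j=0$. The identities~\eqref{eq:isolate} below hold between distributions, so the proof of Theorem~\ref{thm:thr} is unchanged if $|\omega_j|$ is replaced by the norm of $J_r(\partial G/\partial b^*_j)$ for a fixed $r$. One then uses the orders $r+7$ and $r+9$ in place of $7$ and $9$, and the exponent $C$ depends on $r$.

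\subsection{Future directions}

The exponents in our bounds are large, and we make no claim of practical efficiency. It would be useful to find the least order of moments that suffices. We estimate the pieces but not the rule, which may have no short description. Two larger questions are whether the design density must be known, and what can be said for generic slopes when $k>d+1$, where the dilations are no longer available.

\appendix

\begin{center}{\bf\LARGE Appendix}\end{center}

We drop the stars from the true parameters. We write $a\lesssim b$, or $b\gtrsim a$, if $a\le K^Cb$ for a universal constant $C$, and $O_K(b)$ denotes a scalar, vector or matrix of norm $\lesssim b$. Each proof involves a tolerance $\nu$ or $\tau$, which is a large power of $1/K$ chosen last. The hidden exponents never depend on that tolerance. Thus, for example, a quantity that is $O_K(\nu^3)$ has norm less than $\nu^2$.

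\section{Proof of Theorem~\ref{thm:thr}}

The theorem is a consequence of the following statement about perturbed moments. Call $j\in[k]$ \emph{heavy} if $|\omega_j|\ge1/K$.

\begin{proposition}\label{prop:sym}
There is a universal constant $C_0$ with the following property. Let $G$ be of the form~\eqref{eq:thr}, with $d$, $\max_j\|\beta_j\|$, $\|S\|_{\op}$ and $1/\sigma_k(\Theta)$ all at most $K$. Set $\nu=K^{-C_0}$, and suppose that $\|\widehat J-J_9G\|_\infty\le\nu^{24}$. Then with probability at least $1-1/(2K)$, Algorithm~\ref{algo:sym} returns $\{\widehat\beta_j\}_{j\in\Jset}$, where $\Jset\subseteq[k]$ contains every heavy index and each $\widehat\beta_j$ is within $1/K$ of $\pm\beta_j/\|\beta_j\|$.
\end{proposition}

By~\eqref{eq:score}, each of the $O_K(1)$ entries of $J_9G$ is the mean of $Ys_{\alpha,\gamma}(X)$. Under Assumption~\ref{ass:design}, this variable has second moment $\lesssim1$. Chebyshev's inequality and a union bound show that $K^C\nu^{-48}$ samples give the required accuracy with probability at least $1-1/(2K)$. The algorithm performs $O(\nu^{-7})$ eigendecompositions of matrices of size $O(d^2)$. Theorem~\ref{thm:thr} follows.

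\subsection{Proof of Proposition~\ref{prop:sym}}

We first pad the model so that it has $d$ pieces. Let $\theta_{k+1},\ldots,\theta_d$ be an orthonormal basis of the orthogonal complement of the slopes. Set $b_i=\eta_i=0$ for $i>k$, extend $S$ by zeros, and let $h$ ignore its new arguments. Let $a_1,\ldots,a_d$ be the dual basis, so that
\[
\ip{a_i}{\theta_j}=\ind{i=j},\qquad \sum_{i=1}^d\theta_ia_i^\top=I_d,\qquad \|a_i\|\le K .
\]
Define the operators
\[
P_j:=\ip{a_j}{\nabla},\qquad Z_j:=\ell_j(x)+\sum_{i=1}^dS_{ji}P_i,\qquad E_j:=Z_jP_j .
\]
Their degrees are $1$, $1$ and $2$, and their coefficients are $O_K(1)$. Moving $x$ along $a_j$ has the same effect on $G$ as increasing $b_j$. Therefore $(P_jG)(q)=\omega_j$ for $j\le k$, and $P_iG=0$ for $i>k$. We need two lemmas, which are proved at the end of this section. The first exhibits the true symmetries and the second shows that there are no others.

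\begin{lemma}\label{lem:sym}
We have $E_jG=0$ for every $j\in[d]$.
\end{lemma}

\begin{lemma}\label{lem:rigid}
For all $(A,Q)$ and all $j\in[k]$, we have
\[
|\omega_j|\cdot\dist(A^\top\theta_j,\R\beta_j)\lesssim\|J_7(D_{A,Q}G)\|.
\]
\end{lemma}

For $R\in\R^{d\times(d+1)}$, let $r_i(R):=a_i^\top R\beta_i/\|\beta_i\|^2$. We claim that the subspace found in step~2 satisfies
\begin{subequations}
\begin{align}
\dist(\theta_j\beta_j^\top,\Rspace)&\lesssim\nu^6 &&\text{for every heavy } j,\text{ and}\label{clm:in}\\
\Big\|R-\sum_{i=1}^kr_i(R)\,\theta_i\beta_i^\top\Big\|&\lesssim\nu^6\|R\| &&\text{for every } R\in\Rspace .\label{clm:out}
\end{align}
\end{subequations}
We deduce the proposition from these claims and then prove them. We use repeatedly that $\|\sum_{i\le k}c_i\beta_i\|\ge\|c\|/K$ for all $c\in\R^k$.

\paragraph{Accepted candidates are genuine:}
Let $\widehat\beta$ be accepted and put $u=\widehat\theta/\|\widehat\theta\|$. The unit-norm matrix $u\widehat\beta^\top$ lies within $\nu^2$ of $\Rspace$. By~\eqref{clm:out}, it equals $\sum_{i\le k}c_i\theta_i\beta_i^\top+O_K(\nu^2)$ for some scalars $c_i$, one of which must satisfy $|c_i|\gtrsim1$. Multiplying on the left by $a_i^\top$ gives $\ip{a_i}{u}\widehat\beta=c_i\beta_i+O_K(\nu^2)$. Hence $\widehat\beta=\pm\beta_i/\|\beta_i\|+O_K(\nu^2)$.

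The vectors $\beta_i/\|\beta_i\|$ are at least $K^{-2}$ apart up to sign. Step~4 therefore returns exactly one vector for each index that has an accepted candidate.

\paragraph{Heavy indices are found:}
Fix a heavy $j$, and let $R_j$ be the projection of $\theta_j\beta_j^\top$ onto $\Rspace$. By~\eqref{clm:in}, we have $1\lesssim\|R_j\|\lesssim1$ and $r_j(R_j)\ge1/2$. Write the first Gaussian matrix of step~3 as $R=gR_j+R^\perp$, where $g\sim\NORMAL(0,\|R_j\|^{-2})$ is independent of $(R^\perp,R')$. For $i\in[k]$, set
\[
c_i=r_i(R^\perp)+g\,\ind{i=j},\qquad c'_i=r_i(R'),\qquad\text{and let}\quad \lambda_j=c_j/c'_j .
\]
The variable $c'_j$ is Gaussian with standard deviation at least $r_j(R_j)/\|R_j\|\gtrsim1$. Conditionally on $(R^\perp,R')$, the pairs $(c_i,c'_i)$ with $i\ne j$ are fixed, and $\lambda_j$ is Gaussian with standard deviation $1/(|c'_j|\|R_j\|)$. Gaussian tail and density bounds thus show that, with probability at least $1-K^{-3}$,
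\begin{align}\label{eq:good}
|g|+\|R^\perp\|+\|R'\|\lesssim1,\qquad |c'_j|\gtrsim1,\qquad\text{and}\qquad |c_i-\lambda_jc'_i|\gtrsim|c'_i|\ \text{ for all } i\ne j .
\end{align}
On this event $|\lambda_j|\lesssim1$, so some grid point $\lambda$ lies within $\nu^6$ of $\lambda_j$. The two claims then give, for every $v\in\R^d$,
\begin{subequations}
\begin{align}
(R-\lambda R')^\top v&=\sum_{i\in[k]\setminus\{j\}}(c_i-\lambda_jc'_i)\ip{\theta_i}{v}\beta_i+O_K(\nu^6\|v\|),\label{eq:pencil}\\
R'^\top v&=\sum_{i\in[k]}c'_i\ip{\theta_i}{v}\beta_i+O_K(\nu^6\|v\|).\label{eq:second}
\end{align}
\end{subequations}
Take $v=a_j$ first. By~\eqref{eq:ker} and~\eqref{eq:pencil}, this vector lies within $O_K(\nu^3)$ of the kernel computed in step~3. By~\eqref{eq:second}, $\|R'^\top a_j\|\gtrsim1$. The unit vector $v$ chosen by the algorithm therefore satisfies $\|R'^\top v\|\gtrsim1$.

For that vector, the left side of~\eqref{eq:pencil} has norm at most $\nu^3$, so every coefficient on the right is $O_K(\nu^3)$. By~\eqref{eq:good}, $|c'_i\ip{\theta_i}{v}|\lesssim\nu^3$ for all $i\ne j$. Equation~\eqref{eq:second} now shows that the candidate is $\pm\beta_j/\|\beta_j\|+O_K(\nu^3)$. It has $\|\widehat\theta\|\gtrsim1$, and~\eqref{clm:in} gives $\dist(\widehat\theta\widehat\beta^\top,\Rspace)\lesssim\nu^3$, so it is accepted. A union bound over the heavy indices proves the proposition. \qed

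\paragraph{Proof of claim~\eqref{clm:in}:}
Let $L$ be the map $(A,Q)\mapsto J_7(D_{A,Q}G)$. By~\eqref{eq:bilinear}, $\|\widehat L-L\|_{\op}\lesssim\nu^{24}$. Each basis element of $\Aspace$ therefore has $\|L(A_r,Q_r)\|\lesssim\nu^{12}$, and Lemma~\ref{lem:rigid} gives $\dist(A_r^\top\theta_j,\R\beta_j)\lesssim\nu^{12}$ for heavy $j$. For any two vectors,
\begin{align}\label{eq:wedge}
\|uw^\top-wu^\top\|=\sqrt2\,\|w\|\,\dist(u,\R w).
\end{align}
Apply this with $u=A_r^\top\theta_j$ and $w=\beta_j$. As there are $O(d^2)$ indices $r$, the map of step~2 sends $\theta_j\beta_j^\top$ to a vector of norm $\lesssim\nu^{12}$. The claim follows from~\eqref{eq:ker}. \qed

\paragraph{Proof of claim~\eqref{clm:out}:}
Suppose that $L(A,Q)=0$ and $\|(A,Q)\|\lesssim1$. By~\eqref{eq:ker}, the pair lies within $O_K(\nu^{12})$ of $\Aspace$. Thus $A=\sum_r\alpha_rA_r+O_K(\nu^{12})$ with $\|\alpha\|\lesssim1$, and so
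\begin{align}\label{eq:commute}
\|A^\top R-R^\top A\|\lesssim\nu^6\|R\|\qquad\text{for all } R\in\Rspace .
\end{align}
We have $E_i=D_{A,Q}$ for $A=a_i\beta_i^\top$ and $Q=\sum_mS_{im}a_ma_i^\top$. By Lemma~\ref{lem:sym}, the bound~\eqref{eq:commute} applies to this $A$, and~\eqref{eq:wedge} yields
\[
R^\top a_i=r_i(R)\beta_i+O_K(\nu^6\|R\|).
\]
For $i>k$ we have $P_iG=0$, so~\eqref{eq:commute} also applies to $A=a_iw^\top$ and $Q=0$, for every unit vector $w\in\R^{d+1}$. Choosing $w$ orthogonal to $R^\top a_i$ gives $\|R^\top a_i\|\lesssim\nu^6\|R\|$. The claim follows on substituting these estimates into $R=\sum_{i\le d}\theta_i(R^\top a_i)^\top$. \qed

\subsubsection{Proof of Lemma~\ref{lem:sym}}

Let $G_0$ be the function in~\eqref{eq:thr} with $\eta=0$. In the coordinates $z_i=\ell_i(x)$ we have $P_j=\partial/\partial z_j$, and $G_0=h_0+h_1\ind{z_j>0}$, where $h_0$ and $h_1$ are bounded and do not depend on $z_j$. Thus $P_jG_0$ is a measure on the hyperplane $\{z_j=0\}$, and $\ell_jP_jG_0=0$.

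For fixed $\eta$, let $G_\eta(x)=G_0(x+\sum_i\eta_ia_i)$. Then $G=\E G_\eta$ and $\partial G_\eta/\partial\eta_i=P_iG_\eta$, and translating the preceding identity gives $(\ell_j+\eta_j)P_jG_\eta=0$. The value of $P_jG_\eta$ on a Schwartz function is a smooth function of $\eta$ that is bounded together with its derivatives. Gaussian integration by parts therefore applies, and gives $\E[\eta_jP_jG_\eta]=\sum_iS_{ji}P_iP_jG$. Hence $Z_jP_jG=0$. \qed

\subsubsection{Proof of Lemma~\ref{lem:rigid}}

We have $[P_i,P_j]=0$ and $[P_i,Z_j]=\ind{i=j}$. Since $S$ is symmetric, we also have $[Z_i,Z_j]=S_{ij}-S_{ji}=0$. Consequently,
\begin{align}\label{eq:comm}
[E_l,Z_i]=\ind{l=i}Z_i\qquad\text{and}\qquad[E_l,P_i]=-\ind{l=i}P_i .
\end{align}
The functions $1,\ell_1,\ldots,\ell_d$ form a basis of the affine functions, so we may expand
\[
\ip{A^\top\theta_j}{\xi}=c_{0j}+\sum_{i=1}^dc_{ij}\ell_i(x)\qquad\text{for each } j\in[d].
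\]
Substitute $\nabla=\sum_j\theta_jP_j$ and $\ell_i=Z_i-\sum_mS_{im}P_m$ into $D:=D_{A,Q}$. The terms $Z_jP_jG$ vanish by Lemma~\ref{lem:sym}, which leaves
\begin{align}\label{eq:expand}
DG=\sum_{i\ne j}c_{ij}\,Z_iP_jG+\sum_jc_{0j}\,P_jG+\sum_{i,j}c'_{ij}\,P_iP_jG
\end{align}
for some scalars $c'_{ij}$.

Say that a distribution $u$ has \emph{weight} $w\in\R^d$ if $E_lu=w_lu$ for all $l$. By Lemma~\ref{lem:sym}, $G$ has weight $0$. Writing $e_i$ for the standard basis vectors, the relations~\eqref{eq:comm} show that
\[
Z_iP_jG,\quad P_jG,\quad P_iP_jG\qquad\text{have weights}\qquad e_i-e_j,\quad -e_j,\quad -e_i-e_j,
\]
respectively.

Fix $i\ne j$. Among the weights in~\eqref{eq:expand}, only $e_i-e_j$, $e_j-e_i$ and $-e_i-e_j$ have $w_iw_j\ne0$, and the last two have $w_i=-1$. The polynomial $-\frac12w_iw_j(w_i+1)$ thus equals $1$ at $e_i-e_j$ and $0$ at all the other weights. Similarly, $\bar w=\sum_lw_l$ equals $0$, $-1$ and $-2$ on the three sums in~\eqref{eq:expand}. The polynomial $w_j\bar w(\bar w+2)$ thus equals $1$ at $-e_j$ and $0$ at all the other weights. Finally, $P_iZ_iP_jG=(E_i+1)P_jG=P_jG$. With $\bar E=\sum_lE_l$, we conclude that
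\begin{align}\label{eq:isolate}
c_{ij}\,P_jG=-\tfrac12P_iE_iE_j(E_i+1)\,DG\qquad\text{and}\qquad c_{0j}\,P_jG=E_j\bar E(\bar E+2)\,DG .
\end{align}
The operators applied to $DG$ have degree at most $7$ and coefficients $O_K(1)$. Evaluate both identities on $q$ and use~\eqref{eq:bilinear} with $m=0$. This gives $|c_{ij}\omega_j|\lesssim\|J_7(DG)\|$ for every $i\in\{0,\ldots,d\}\setminus\{j\}$. The lemma follows, because $\dist(A^\top\theta_j,\R\beta_j)$ is at most $K$ times the sum of these $|c_{ij}|$. \qed

\section{Proof of Corollary~\ref{cor:poly}}

Let $N\ge\max\{d,B,1/\rho,1/\delta\}$ exceed a large universal constant. Clipping the offsets to $[-N,N]$ changes each label with probability at most $ke^{-N^2/2}$. We use only $N^C$ samples, so at a cost of $\delta/4$ in probability and $\rho/4$ in error, we may assume that $|b_j|\le N$ for all $j$. Let $\Phi(b)=\Pr\{X\in\mathcal P\}$, viewed as a function of the offsets. We estimate it to within $\rho/4$ and return the empty set if the estimate is at most $3\rho/4$. We may therefore assume that $\Phi(b)\ge1/(2N)$.

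Apply Theorem~\ref{thm:thr} with accuracy and cutoff both equal to $N^{-5}$ and failure probability $\delta/4$. The function $\Phi$ is a marginal of a log-concave function of $(x,b)$, so it is log-concave~\cite{Pre73}. Its partial derivatives are the $\omega_j$. Raising all offsets outside $\Jset$ by $2N$ therefore multiplies $\Phi$ by at most
\[
\exp\Big(2N\sum_{j\notin\Jset}\omega_j/\Phi(b)\Big)\le\exp(4N^{-2}).
\]
After this change, each of those constraints fails with probability at most $e^{-N^2/2}$. Deleting them altogether thus enlarges $\mathcal P$ by measure at most $8N^{-2}+ke^{-N^2/2}\le\rho/4$.

For $j\in\Jset$, a multiple of $\widehat\beta_j$ is within $2N^{-4}$ of $\beta_j$. The two affine functions then differ by more than $N^{-3}/2$ with probability at most $N^{-3}/2$, and $\Pr\{|\ell_j(X)|\le N^{-3}/2\}\le N^{-3}/2$. So the two halfspaces differ on measure at most $N^{-3}$. The correctly oriented halfspace contains all but a fraction $2N^{-2}$ of the mass of $\mathcal P$, and a majority vote over fresh positive examples identifies it. Intersecting the estimated halfspaces adds error at most $kN^{-3}\le\rho/4$. \qed

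\section{Proof of Theorem~\ref{thm:reg}}

Since $F(z+t\ones)=F(z)+t$, step~1 of Algorithm~\ref{algo:reg} produces data from the model~\eqref{eq:reg} with slopes $(\theta_j,1)$ and unchanged probabilities $\pi_j$. The lifted model satisfies~\eqref{eq:lin}, and it satisfies our other assumptions after $B$ and $K$ are enlarged by a constant factor. We work with it from now on, in the same notation.

\begin{proposition}\label{prop:reg}
There are universal constants $M$ and $C_1$ with the following property. Consider the model~\eqref{eq:reg} under Assumption~\ref{ass:design} and condition~\eqref{eq:lin}. Suppose that we are given $J_9v_0,\ldots,J_9v_{M-1}$ up to entrywise error $\tau=K^{-C_1}$. Then with probability at least $1-1/(2K)$, steps 2--4 of Algorithm~\ref{algo:reg} estimate $\{\beta_j\}_{j\in\Jset}$ to accuracy $1/K$, for a set $\Jset\subseteq[k]$ that contains every $j$ with $\pi_j\ge1/K$.
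\end{proposition}

The entries of $J_9v_l$ are the means of $Y^ls_{\alpha,\gamma}(X)$. By H\"older's inequality, these variables have second moments $\lesssim1$ for $l<M$. Theorem~\ref{thm:reg} thus follows from the proposition and Chebyshev's inequality.

\subsection{Proof of Proposition~\ref{prop:reg}}

The next lemma handles step~2, and is proved below.

\begin{lemma}\label{lem:noise}
From the given estimates, one can compute $J_9u_0,\ldots,J_9u_{M-1}$ in polynomial time up to error $\lesssim\tau$. Here the hidden exponents may depend on $M$.
\end{lemma}

We first check that the function $G$ of step~3 belongs to a threshold model. We have $\Ytil=F(\ell(X)+\widetilde\eta)$, where $\ell=(\ell_1,\ldots,\ell_k)$ and $\widetilde\eta$ is Gaussian with covariance $\widetilde S=S+\mathrm{var}(\epsilon)\ones\ones^\top$. Letting $h$ be the restriction of $F$ to $\{0,1\}^k$, we obtain
\[
G(x,t)=\E\,h\Big(\big(\ind{\ell_j(x)-Tt+\widetilde\eta_j>0}\big)_{j\in[k]}\Big).
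\]
This has the form~\eqref{eq:thr}, with parameters $(\theta_j,-T,b_j)$ of norm at most $2K^4$. Appending a column does not decrease $\sigma_k$, and $\|\widetilde S\|_{\op}\le2K^3$.

Next we bound the influences. Since $|\Ytil|\le\sum_j|\ell_j(X)+\widetilde\eta_j|$, we have $(\E|\Ytil|^m)^{1/m}\le C\sqrt m\,K^3$ for all $m\ge1$. In particular, $\Pr\{|\Ytil|>T\}\le CK^{-2}\le1/(2K)$. The mean of $G$ is $\E\int_{-\infty}^{\Ytil/T}\varphi$, and $\Ytil$ is a Lipschitz function of $b_j$ whose derivative is the indicator that piece $j$ is selected. So whenever $\pi_j\ge1/K$,
\[
\omega_j=\frac1T\,\E\big[\varphi(\Ytil/T)\,\ind{j\text{ is selected}}\big]\ge\frac{\varphi(1)}{2KT}\ge K^{-6}.
\]
Proposition~\ref{prop:sym} therefore applies with $K^{10}$ in place of $K$, provided that $J_9G$ is known to within $K^{-240C_0}$. It returns the normalized parameters to accuracy $K^{-10}$. Their coefficient of $t$ is at least $1/2$ in absolute value, so the rescaling in step~4 removes the sign ambiguity and leaves an error of at most $CTK^{-10}\le1/K$.

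It remains to estimate $J_9G$. By~\eqref{eq:score}, each entry equals $\E[s_{\alpha,\gamma}(X)\Psi(\Ytil/T)]$. Here $\Psi(y)=\int_{-\infty}^yp\,\varphi$ for a polynomial $p$ from a fixed finite list, so every derivative of $\Psi$ is bounded. Taylor's theorem and the Cauchy--Schwarz inequality give
\begin{align}\label{eq:taylor}
\bigg|\E\big[s_{\alpha,\gamma}(X)\Psi(\Ytil/T)\big]-\sum_{l<M}\frac{\Psi^{(l)}(0)}{l!\,T^l}\,\E\big[s_{\alpha,\gamma}(X)u_l(X)\big]\bigg|\le C_MK^{C-M},
\end{align}
where $C_M$ depends only on $M$, and $C$ does not depend on $M$. Choose $M\ge C+240C_0+1$, and recall that we may assume $K\ge2C_M$. The right side is then at most $K^{-240C_0}/2$. The expectations in the sum are entries of the vectors $J_9u_l$. By Lemma~\ref{lem:noise}, a large enough $C_1$ makes the error in the sum at most $K^{-240C_0}/2$ as well. \qed

\subsubsection{Proof of Lemma~\ref{lem:noise}}

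Define numbers $\mu_r$ by $e^{-z^2\mathrm{var}(\epsilon)/2}\,\E e^{z\epsilon}=\sum_r\mu_rz^r/r!$. Then $\mu_0=1$, $\mu_1=\mu_2=0$, and $|\mu_r|\lesssim1$ for $r<M$. Comparing the conditional moment generating functions of $Y$ and $\Ytil$ gives
\[
v_l=\sum_{r=0}^l\binom lr\mu_r\,u_{l-r},\qquad\text{with } u_0=1 .
\]
Thus $u_l=v_l$ for $l\le2$. Let $l\ge3$, and suppose inductively that $\mu_r$ and $J_9u_r$ are known up to error $\lesssim\tau$ for all $r<l$. The display then gives the moments $J_9w$ of $w:=u_l+\mu_l$ up to error $\lesssim\tau$. It suffices to estimate $\mu_l$.

Let $\Theta^+$ be the pseudoinverse of $\Theta$, so that $\Theta\Theta^+=I_k$. Put $c_*=\Theta^+b$ and $Q_*=\Theta^+\widetilde S(\Theta^+)^\top$, both of which are $O_K(1)$. Then $u_l(x)=\E\,F(\Theta(x+c_*+\zeta))^l$ for $\zeta\sim\NORMAL(0,Q_*)$. The function $F^l$ is locally Lipschitz and positively homogeneous of degree $l$. Euler's identity, followed by Gaussian integration by parts in $\zeta$, therefore gives
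\[
Hu_l=l\,u_l,\qquad\text{where}\quad H:=\ip{x+c_*}{\nabla}+\ip{Q_*}{\nabla^2}.
\]
This suggests considering the residual
\begin{align*}
\Delta(c,Q,\mu)&:=\ip{x+c}{\nabla w}+\ip{Q}{\nabla^2w}-lw+l\mu\\
&\phantom{:}=\ip{c-c_*}{\nabla u_l}+\ip{Q-Q_*}{\nabla^2u_l}+l(\mu-\mu_l).
\end{align*}
By the first line, $J_4\Delta$ is an affine function of $(c,Q,\mu)$ whose coefficients we know up to error $\lesssim\tau$. Denote the estimated function by $\widehat\Delta$, and solve
\begin{align}\label{eq:ridge}
\min_{c,Q,\mu}\ \|\widehat\Delta(c,Q,\mu)\|^2+\tau^2\|(c,Q,\mu)\|^2 .
\end{align}
The objective is $\lesssim\tau^2$ at $(c_*,Q_*,\mu_l)$. The minimizer therefore has norm $\lesssim1$, and it satisfies $\|J_4\Delta\|\lesssim\tau$.

For every constant-coefficient derivative $\partial$ of first order, $H\partial=\partial H-\partial$. The three terms in the second expression for $\Delta$ are thus eigenfunctions of $H$ with eigenvalues $l-1$, $l-2$ and $0$. Hence
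\[
(H-l+1)(H-l+2)\,\Delta=l(l-1)(l-2)(\mu-\mu_l).
\]
The operator on the left has degree $4$ and coefficients $O_K(1)$. Evaluating on $q$ and using~\eqref{eq:bilinear} gives $|\mu-\mu_l|\lesssim\tau$, since $l\ge3$. This completes the induction, which has fewer than $M$ steps. \qed

\section{Proof of Theorem~\ref{thm:linear}}

In this section $K$ does not depend on $d$. We lift the model as before, so that~\eqref{eq:lin} holds. Let $U$ be the span of the slopes, let $a_1,\ldots,a_k\in U$ be the dual vectors, and let $f=F(\ell_1,\ldots,\ell_k)$. Almost everywhere, $\ip{a_j}{\nabla f}=\ind{f=\ell_j}$. We write $\Pi_V$ for the orthogonal projection onto a subspace $V$.

Since $\epsilon$ has mean zero and is independent of $X$, Gaussian integration by parts gives
\begin{align*}
M_2&:=\E[Y(XX^\top-I)]=\E[X\nabla f^\top],\\
M'_2&:=\E[Y^2(XX^\top-I)]=2\,\E[fX\nabla f^\top],\\
M_3[v]&:=\E\big[Y\big(\ip{v}{X}(XX^\top-I)-vX^\top-Xv^\top\big)\big]=\E\big[(\ip{v}{X}X-v)\nabla f^\top\big].
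\end{align*}
These matrices are symmetric, and their ranges lie in $U$. Suppose that $\theta_j=v+z$ with $v\perp z$. On the event $\{f=\ell_j\}$, we have $\ip{z}{X}=f-b_j-\ip{v}{X}$. Therefore
\begin{align}\label{eq:leap}
z^\top\big(\tfrac12M'_2-b_jM_2-M_3[v]\big)a_j=\E\big[\ip{z}{X}^2\,\ind{f=\ell_j}\big]\ge\pi_0^3\|z\|^2/8 .
\end{align}
The inequality holds because $\Pr\{|\ip{z}{X}|<\pi_0\|z\|/2\}\le\pi_0/2$.

\paragraph{Finding the subspace:}
We maintain orthonormal vectors $w_1,\ldots,w_s$ with span $V$, starting from $s=0$. Let
\[
\Mmat=\big[\,M_2\ \ M'_2\ \ M_3[w_1]\ \cdots\ M_3[w_s]\,\big].
\]
Bessel's inequality for Hermite polynomials gives $\|\Mmat\|\lesssim1$, whatever the value of $s$. Suppose for now that we always have an estimate with $\|\widehat\Mmat-\Mmat\|_{\op}\le\tau$. As long as $\|\Pi_{V^\perp}\widehat\Mmat\|_{\op}>2\tau$, we append a top left singular vector $w_{s+1}$ of $\Pi_{V^\perp}\widehat\Mmat$. Then $\|\Mmat^\top w_{s+1}\|>\tau$, and so $\|\Pi_Uw_{s+1}\|\gtrsim\tau$. Since $\sum_s\|\Pi_Uw_s\|^2\le k$, the process stops within $s_{\max}\lesssim\tau^{-2}$ rounds.

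When it stops, let $\widehat U\subseteq V$ be spanned by the top $\min\{k,s\}$ left singular vectors of $\Pi_V\widehat\Mmat$. As $\Mmat$ has rank at most $k$, the remaining singular values are at most $\tau$. Thus $\|\Pi_{\widehat U^\perp}\Mmat\|_{\op}\le4\tau$. Apply~\eqref{eq:leap} with $v=\Pi_{\widehat U}\theta_j\in V$. Its left side equals $z^\top\Mmat y$ for a vector with $\|y\|\lesssim1$, so it is $\lesssim\tau\|z\|$. It follows that $\dist(\theta_j,\widehat U)\lesssim\tau$ for every $j$. By~\eqref{eq:lin}, $\widehat U$ has dimension $k$, and the two subspaces have orthonormal basis matrices, again denoted by $\widehat U$ and $U$, with $\|\widehat U-U\|\lesssim\tau$.

\paragraph{Sample size:}
We estimate each block of $\Mmat$ from $m$ fresh samples. For independent, centered, symmetric $d\times d$ matrices $\Xi_i$, Tropp~\cite{Tro16} shows that
\[
\E\Big\|\sum_i\Xi_i\Big\|_{\op}\le C\Big(\log(2d)\,\Big\|\sum_i\E\,\Xi_i^2\Big\|_{\op}\Big)^{1/2}+C\log(2d)\,\Big(\E\max_i\|\Xi_i\|_{\op}^2\Big)^{1/2}.
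\]
For our centered summands, H\"older's inequality gives $\E\|\Xi_iu\|^2\lesssim d$ for every unit vector $u$. The variables $Y^2$, $Y\ip{v}{X}$ and $\|X\|^2/d$ are sub-exponential with parameters $\lesssim1$, so the last factor in the display is $\lesssim d\log^2m$. By Markov's inequality, $m=(K/\tau)^Cd\log^3(2d)$ samples per block estimate all the blocks to within $\tau/\sqrt{s_{\max}+2}$, with probability at least $1-1/(4K)$. This gives the assumed accuracy for $\Mmat$.

\paragraph{Estimating the parameters:}
The pair $(U^\top X,Y)$ follows the model~\eqref{eq:reg} in dimension $k$, with standard Gaussian covariates and slopes $U^\top\theta_j$. Proposition~\ref{prop:reg} needs only the expectations $\E[Y^lp(U^\top X)]$, for $l<M$ and polynomials $p=s_{\alpha,\gamma}$ of degree at most nine. Replacing $U$ by $\widehat U$ changes them by $O_K(\tau)$. For a large enough power $\tau=K^{-C}$, they can therefore be estimated to within $K^{-C_1}$ from $K^C$ fresh samples of $(\widehat U^\top X,Y)$, with probability at least $1-1/(4K)$. The proposition then estimates every $(U^\top\theta_j,b_j)$ to accuracy $1/K$. Multiplying the estimated slopes by $\widehat U$ and deleting the lifted coordinate gives accuracy $2/K$ in the original space. Replacing $K$ by $2K$ completes the proof. \qed

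\end{document}
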